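\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\begin{document}
\title{Transition Graph Properties of Target Class Classification under a Common Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Target Class Classification under a Common Schedule}
\institute{}
\maketitle

\begin{abstract}
In target class classification, repeated actions move objects between $n$ classes
with the aim of collecting them in one target class. Aslanyan and Sahakyan described
the transition graph generated by $m$ classifiers: each class has a route to the
target, to a loop, or to a cluster of cycles. We make this description quantitative,
and study the length of a single sequence of classifiers that serves all classes at
once. Its worst case is the maximum reset threshold of automata with a sink. For
fixed $m$, this was known to lie between $n^2/4+O(n)$ and $n(n-1)/2$. We raise the
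lower bound to $n^2/4+(1/3-o(1))n^{3/2}$ for two classifiers, and to
$n^2/4+\Omega(n^2/\log n)$ for three. For a fixed number of non-merging classifiers,
we lower the upper bound to $O(n^{3/2}\sqrt{\log n})$. In particular, almost
permutation automata with a sink cannot have quadratic reset thresholds.
\end{abstract}

\section{Introduction}

This paper deals with Target Class Classification ($TCC$), where the class of an
object determines an action, and the action moves the object to a new class. In the
medical reading of the model, classes are conditions of a patient, the target is the
normal condition, and a classifier is the treatment policy of one institution. The
main theorem of Aslanyan and Sahakyan \cite[Theorem 2]{AS} describes the graph formed
by several classifiers. One of their motivating questions is whether the available
policies can be combined into a single optimal strategy.

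Their theorem tells where each class can be taken. It gives a separate route for each
class, and no estimate of time. We ask for one sequence of classifiers that serves
all classes together, and we estimate its length in terms of the number $n$ of
classes, the number $m$ of classifiers, and the layers of the graph.

In this form the problem is closely associated with synchronizing automata that have
a sink, and the strongest earlier results come from that area. The optimal length is
at most $n(n-1)/2$, and this is attained with $m=n-1$ \cite{Rys}. For $m=2$, Martyugin
\cite{Mar} constructed examples that need $\lceil n^2/4+3n/2-4\rceil$ steps. Ananichev
and Vorel \cite{Ana,AV} improved this to $n^2/4+2n-9$. Pribavkina \cite{Pri} obtained
$n^2/4+n/2-1$ for any fixed $m\ge2$. The problem for fixed $m$ is stated as open in
\cite{Ana}, and the survey \cite[item B1]{Vol} lists $n^2/4+2n-9$ as the record. To
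our knowledge, no earlier construction with fixed $m$ exceeds $n^2/4$ by more than a
linear term. Our constructions exceed it by terms of order $n^{3/2}$ for $m=2$, and
$n^2/\log n$ for $m\ge3$.

A second association is with almost permutation automata, from which the examples of
\cite{Ana,AV,Mar} are built. Ananichev \cite[Section 2]{Ana} observed that a suitable
series of these automata with quadratic reset threshold would improve the leading
constant $1/4$. We prove that no such series exists.

Section 2 defines the model and collects the known statements P1--P3. Section 3
recalls the earlier theorems T1--T3 and then proves the two new results. Theorem 1 is
the upper bound for non-merging classifiers, and Theorem 2 gives the lower bounds for
general classifiers. Section 4 states what remains open.

\section{$TCC$ schedules and the related technique}

A \emph{model with many classifiers} ($mcTCC$) consists of a set $V$ of $n$ classes,
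a target $v_0\in V$, and a set $\Sigma$ of $m$ classifiers, also called letters. Each
$a\in\Sigma$ acts as a map $x\mapsto xa$ of $V$ into itself, with $v_0a=v_0$. Words
over $\Sigma$ act from left to right. The length of a word $w$ is $|w|$, and $\lambda$
is the empty word.

\subsection{Transition graphs, schedules, properties}

\subsubsection{Transition Graphs}
The graph $G$ of the model has an arc from $x$ to $xa$ for all $x\ne v_0$ and
$a\in\Sigma$. A strong component is \emph{terminal} if no arc leaves it. The
\emph{core} $C$ is the union of the terminal components. Let $d(x)$ be the distance
from $x$ to $C$, that is, the number of the layer of $x$. The next two facts are
standard consequences of the acyclicity of the strong component digraph \cite{BG}.

{\bf P1.} A terminal component is $\{v_0\}$, or a vertex whose only outgoing arc is a
loop, or a strongly connected graph on at least two vertices. Every $d(x)$ is finite,
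and $Ca\subseteq C$ for every $a$.

{\bf P2.} $G$ has an in-branching (a spanning in-tree) rooted at $v_0$ if and only if
$C=\{v_0\}$.

\subsubsection{Schedules}
A \emph{schedule} is a word $w$ with $Vw\subseteq C$. Let $\tau$ be the least length
of a schedule. The following bound is known \cite{Rys}.

{\bf P3.} Every model has a schedule, and $\tau\le n(n-1)/2$.

Indeed, let $N=|V\setminus C|\le n-1$, and suppose that $j\ge1$ vertices outside $C$
are occupied by objects. The occupied vertex nearest to $C$ has a shortest path to $C$
that avoids the other $j-1$. Its word has length at most $N-j+1$, and applying this
word decreases $j$. Summing over $j$ gives P3.

Let $R(n,m)$ be the maximum of $\tau$ over all models with $n$ classes and $m$
classifiers. Contracting $C$ into $v_0$ preserves $\tau$. Adding vertices that every
letter sends to $v_0$ does not decrease $\tau$. Hence the maximum is attained with
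$C=\{v_0\}$. Such a model is exactly a synchronizing automaton with a sink, and $\tau$
is its reset threshold.

\section{$TCC$ Schedule Properties}

We start from three earlier results.

{\bf T1} \cite[Theorem 2]{AS}{\bf.} An $mcTCC$ graph splits into a part $G_0$ spanned
by a layered in-tree to $v_0$, a part $G_l$ spanned by in-trees to loop vertices, and
a remainder in which paths lead to acyclically ordered clusters of cycles.

{\bf T2} \cite{Ana,AV}{\bf.} $R(n,2)\ge n^2/4+2n-9$ for $n\ge16$,
$n\equiv4\pmod{12}$.

A model with two letters and $C=\{v_0\}$ is an \emph{almost permutation automaton} if
one letter permutes $V$, while the other sends one vertex $x\ne v_0$ to $v_0$ and
permutes $V\setminus\{x\}$.

{\bf T3} (Vorel, see \cite[Lemma 2.1]{Ana}){\bf.} Take an almost permutation automaton
with $n_0$ vertices, and a multiple $k$ of the order of its permutation letter.
Appending a tail of $k$ vertices, as defined in \cite{Ana}, increases $\tau$ by exactly
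$n_0k$.

The three parts in T1 lead to the three kinds of terminal components in P1. Thus a
schedule does for all classes simultaneously what T1 does for one class at a time.
The proofs below do not depend on T1--T3.

We first consider \emph{non-merging} models, in which $xa=ya\notin C$ implies $x=y$.
They include the almost permutation automata, and also the examples with $m=n-1$ that
attain P3.

\begin{theorem}
Every non-merging $mcTCC$ model satisfies
\[
\tau\le 2\pi\sqrt{m\ln n}\,\sum_{x\in V}\sqrt{d(x)}+8mn\ln^2 n+3n .
\]
In particular, $\tau=O(n^{3/2}\sqrt{\log n})$ for fixed $m$, and $\tau=o(n^2)$ whenever
$m=o(n/\log^2n)$.
\end{theorem}

\begin{proof}
We estimate the extra time caused by adding one object to a random population. The
tools are the Margulis--Russo formula \cite{Rus} and the entropy proof of Chang's
inequality \cite{IMR}. Both are derived below in the form that we need.

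$\alpha)$ Let $U=V\setminus C$. We may assume $U\ne\emptyset$, so $n\ge2$. For
$S\subseteq U$, let $D(S)$ be the least length of a word $w$ with $Sw\subseteq C$. Then
$D(\emptyset)=0$, $D(U)=\tau$, and
\begin{equation}\label{one}
0\le D(S\cup\{x\})-D(S)\le n .
\end{equation}
For the upper bound, first send $S$ into $C$, and then move the image of $x$ along a
shortest path.

Each letter $a$ is injective on $\{x\in U: xa\in U\}$. Extend this injection to a
permutation $\bar a$ of $U$. Since $Sa\cap U\subseteq S\bar a$, we have
$D(S)\le1+D(S\bar a)$. Together with P3, this shows that
\[
Z_a(S)=1+D(S\bar a)-D(S)
\]
satisfies $0\le Z_a(S)\le n^2$.

$\beta)$ Fix $0<p<1$ and put $\sigma=\sqrt{p(1-p)}$. Let $S$ contain each vertex of $U$
independently with probability $p$, and let $\mu$ be the distribution of $S$. Define
\[
I_p(x)=\mathbb E\,[D(S\cup\{x\})-D(S\setminus\{x\})] .
\]
If each vertex is given its own probability, then $\mathbb E\,D(S)$ is a multilinear
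polynomial in these probabilities. Its partial derivatives at $(p,\dots,p)$ are the
numbers $I_p(x)$. Therefore
\begin{equation}\label{russo}
\tau=\sum_{x\in U}\int_0^1I_p(x)\,dp .
\end{equation}
The set $S\bar a$ also has distribution $\mu$, and $x\in S$ if and only if
$x\bar a\in S\bar a$. Hence $\mathbb E\,Z_a=1$, and
\begin{equation}\label{delta}
\delta_a(x):=\mathbb E[Z_a\mid x\in S]-\mathbb E[Z_a\mid x\notin S]
=I_p(x\bar a)-I_p(x).
\end{equation}
It follows that the two conditional expectations equal $1+(1-p)\delta_a(x)$ and
$1-p\,\delta_a(x)$, respectively.

Suppose that $x\in U$ and $xa\in C$. Then $(S\cup\{x\})a\cap U\subseteq S\bar a$, so
$D(S\cup\{x\})-D(S)\le Z_a(S)$. Averaging under the condition $x\notin S$ gives
\begin{equation}\label{exit}
I_p(x)\le1+|\delta_a(x)|\qquad\text{if }xa\in C .
\end{equation}

$\gamma)$ Since $Z_a\ge0$ and $\mathbb E\,Z_a=1$, the formula $\nu(S)=Z_a(S)\mu(S)$
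defines a probability distribution. Under $\nu$, the event $x\in S$ has probability
$q_x=p+\sigma^2\delta_a(x)$. With the convention $0\ln0=0$, put
\[
\kappa_a(x)=q_x\ln\frac{q_x}{p}+(1-q_x)\ln\frac{1-q_x}{1-p}\ \ge0 .
\]
Because $\mu$ is a product distribution,
\[
\sum_S\nu(S)\ln\mu(S)=\sum_{x\in U}\bigl(q_x\ln p+(1-q_x)\ln(1-p)\bigr).
\]
Also, the entropy of $\nu$ is at most the sum of the entropies of its coordinates.
These two facts give
\begin{equation}\label{entropy}
\sum_{x\in U}\kappa_a(x)\le\sum_S\nu(S)\ln\frac{\nu(S)}{\mu(S)}
\le\ln\max_SZ_a(S)\le2\ln n .
\end{equation}

Write $\Delta=|q_x-p|$ and $\kappa=\kappa_a(x)$. As a function of $q_x$, the quantity
$\kappa$ and its first derivative vanish at $p$. The second derivative at a point $s$
is $1/(s(1-s))$, and $s(1-s)\le\sigma^2+\Delta$ for $s$ between $p$ and $q_x$. Taylor's
formula gives $\Delta^2\le2\kappa(\sigma^2+\Delta)$, whence
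$\Delta\le\sigma\sqrt{2\kappa}+2\kappa$. That is,
\begin{equation}\label{small}
|\delta_a(x)|\le\frac{\sqrt{2\kappa_a(x)}}{\sigma}+\frac{2\kappa_a(x)}{\sigma^2}.
\end{equation}

$\delta)$ Let $x\in U$ and $d=d(x)$. Take a shortest path $x=x_1,\dots,x_{d+1}$ to $C$,
with $x_{i+1}=x_ia_i$. Applying \eqref{delta} to the first $d-1$ arcs, and \eqref{exit}
to the last arc, we get
\[
I_p(x)\le1+\sum_{i=1}^d|\delta_{a_i}(x_i)| .
\]
The vertices $x_i$ are distinct. So \eqref{entropy}, summed over the $m$ letters, gives
$\sum_i\kappa_{a_i}(x_i)\le2m\ln n$. By \eqref{small} and the Cauchy--Schwarz
inequality,
\begin{equation}\label{infl}
I_p(x)\le1+\frac{2\sqrt{m\,d(x)\ln n}}{\sigma}+\frac{4m\ln n}{\sigma^2}.
\end{equation}

$\epsilon)$ On the interval $1/n\le p\le1-1/n$, the integral of $1/\sigma$ is at most
$\pi$, and the integral of $1/\sigma^2$ is at most $2\ln n$. By \eqref{one}, the other
values of $p$ contribute at most $2$ to the integral of $I_p(x)$. Thus \eqref{infl}
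yields
\[
\int_0^1I_p(x)\,dp\le3+2\pi\sqrt{m\,d(x)\ln n}+8m\ln^2n .
\]
Substitution into \eqref{russo} proves the bound. The last two assertions follow from
$d(x)\le n$. \qed
\end{proof}

By Theorem 1 and the inequality $n_0k\le(n_0+k)^2/4$, every model with $n$ classes
obtained from T3 has $\tau\le n^2/4+O(n^{3/2}\sqrt{\log n})$. So that method cannot
improve the constant $1/4$.

We now allow merging. The following bounds hold for all sufficiently large $n$, with
no congruence condition. They are attained by graphs that have an in-branching to
$v_0$, that is, with $G=G_0$ in T1.

\begin{theorem}
The worst-case schedule length of $mcTCC$ models obeys the following bounds.
\begin{enumerate}
\item[(a)] For two classifiers,
\[
R(n,2)\ge\frac{n^2}{4}+\frac{n^{3/2}}{3}-O(n^{5/4}).
\]
\item[(b)] Uniformly in $m\ge3$,
\[
R(n,m)\ge\frac{n^2}{4}+\frac{n^2}{128\,(2\lceil\log_mn\rceil+1)}-O(n).
\]
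\item[(c)] For each fixed integer $t\ge2$, and $m\ge t\lceil n^{1/t}\rceil$,
\[
R(n,m)\ge\frac{t}{4t-2}\,n^2-O(n^{2-1/t}).
\]
In particular, $2\lceil\sqrt n\,\rceil$ classifiers can require $(1/3-o(1))n^2$ steps.
\end{enumerate}
\end{theorem}

The construction draws on the chain of transpositions in \cite{Rys}, on the body with
a tail in \cite{Mar}, and on the use of an unbordered word in \cite{Pri}. Its vertices
match words as in \cite{AC}, and the marker $a^r$ is a classical device of
synchronization codes \cite{Gil}. The new step is to trigger each transposition by its
own word, chosen so that consecutive words share almost all their prefixes. A link of
the chain then holds one more object, at an average cost of less than one extra vertex.

\begin{proof}
$\alpha)$ Let $k\ge2$. Call a list $u_0,\dots,u_{k-1}$ of distinct nonempty words
\emph{non-overlapping} if no $u_i$ is a factor of another word of the list, and no
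nonempty proper suffix of any $u_i$ is a prefix of any $u_j$, including $j=i$. In every
word, distinct occurrences of words from such a list are disjoint.

Let $P(u)$ be the set of the $|u|$ proper prefixes of $u$, including $\lambda$. Put
\[
L=\sum_{i=0}^{k-1}|u_i|,\qquad W=\sum_{i=1}^{k-1}|P(u_{i-1})\setminus P(u_i)| .
\]
For a non-overlapping list over $\Sigma$ and an integer $M\ge|u_0|$, we construct a
model over $\Sigma$ with $C=\{v_0\}$ and
\begin{equation}\label{main}
n=M+L+W,\qquad \tau\ge\sum_{i=0}^{k-1}(M+i)\,|u_i| .
\end{equation}

Let $h=|u_0|$. The vertices are arranged in levels $0,\dots,k$.
\begin{itemize}
\item Level $0$ consists of $c_0,\dots,c_{M-1}$, with indices modulo $M$, and of
$c'_1,\dots,c'_{h-1}$.
\item For $1\le i<k$, level $i$ consists of the pairs $(i,p)$ with
$p\in P_i:=P(u_{i-1})\cup P(u_i)$.
\item Level $k$ consists of $v_0$.
\end{itemize}
The number of vertices is $(M+h-1)+(L-h+W)+1=M+L+W$. We also use the alternative names
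\[
c'_0=c_0,\qquad c'_h=(1,\lambda),\qquad(0,\lambda)=c_h,\qquad(k,\lambda)=v_0 .
\]

For $0\le j<h$, the $(j+1)$-th letter of $u_0$ sends $c'_j$ to $c'_{j+1}$. Every other
transition from a vertex $c_j$ or $c'_j$ of level $0$ leads to $c_{j+1}$.

For $1\le i<k$, let $s_i(w)$ be the longest suffix of $w$ that belongs to $P_i$. A
letter $e$ acts on level $i$ by
\[
(i,p)\,e=\begin{cases}
(i+1,\lambda)&\text{if $pe$ ends with $u_i$},\\
(i-1,\lambda)&\text{if $pe$ ends with $u_{i-1}$},\\
(i,s_i(pe))&\text{otherwise.}
\end{cases}
\]
The cases are exclusive, since no word of the list is a suffix of another.

$\beta)$ We prove \eqref{main}. For $1\le i<k$, the function $s_i$ has three properties.
\begin{itemize}
\item We have $s_i(we)=s_i(s_i(w)e)$, because $P_i$ is closed under taking prefixes.
\item For $j\in\{i-1,i\}$, the word $we$ ends with $u_j$ if and only if $s_i(w)e$ does.
Indeed, $u_j$ without its last letter belongs to $P_i$.
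\item If $w$ ends with any $u_j$, then $s_i(w)=\lambda$. Otherwise a nonempty proper
prefix of a word of the list would contain $u_j$, or would be a proper suffix of $u_j$.
\end{itemize}

For each word $w$, define $M+k-1$ distinct vertices as follows. For $1\le i<k$, put
$y_i(w)=(i,s_i(w))$. For $0\le j<M$, put $z_j(w)=c'_j$ if $j<h$ and $w$ ends with the
prefix of $u_0$ of length $j$, and put $z_j(w)=c_j$ otherwise. Indices of $z$ are read
modulo $M$.

By the definition of the transitions and the three properties, a letter $e$ acts by
\[
z_j(w)\mapsto z_{j+1}(we),\qquad y_i(w)\mapsto y_i(we),
\]
with exactly the following exceptions, at most one of which applies.
\begin{itemize}
\item If $we$ ends with $u_0$, then $z_{h-1}(w)\mapsto y_1(we)$ and
$y_1(w)\mapsto z_h(we)$. Here $z_h(we)=c_h$, because $M\ge h$.
\item If $we$ ends with $u_i$, where $1\le i\le k-2$, then $y_i(w)\mapsto y_{i+1}(we)$
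and $y_{i+1}(w)\mapsto y_i(we)$.
\item If $we$ ends with $u_{k-1}$, then $y_{k-1}(w)\mapsto v_0$.
\end{itemize}
In all cases, the $M+k-1$ vertices have distinct images.

Every vertex of level $0$ has a path to $(1,\lambda)$. For $1\le i<k$, a vertex $(i,p)$
equals $y_i(p)$. The only occurrence of a word of the list in $pu_i$ is the final $u_i$,
so the rules above give $(i,p)u_i=(i+1,\lambda)$. Hence every vertex reaches $v_0$, and
$C=\{v_0\}$.

Place one object at each $z_j(\lambda)$ and at each $y_i(\lambda)$. By induction on $|w|$,
after a word $w$ the objects outside $v_0$ occupy distinct vertices among the $z_j(w)$
and $y_i(w)$. An object never skips a level. It passes from level $i$ to level $i+1$ only
at the end of an occurrence of $u_i$, and at most one object does so at each occurrence.

Initially, $M+i$ objects lie on the levels $0,\dots,i$. Every schedule therefore contains
at least $M+i$ occurrences of $u_i$, for each $i$. All these occurrences are disjoint,
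which proves \eqref{main}.

$\gamma)$ To prove (a) and (b), we use the following criterion. Suppose that each word of
a list begins with $a^r$, contains no other occurrence of $a^r$, and ends with a letter
other than $a$. Suppose also that no word is a prefix of another. Then the list is
non-overlapping. Indeed, one word could occur in another only as a prefix. A nonempty
proper suffix of one word that is also a prefix of a word would either end with $a$, or
begin with a second occurrence of $a^r$.

For (a), let $\Sigma=\{a,b\}$ and $r=\lceil n^{1/4}\rceil+1$. Write $i=q(r-1)+s$ with
$0\le s\le r-2$, and put
\[
u_i=a^rb\,(a^{r-1}b)^q\,a^sb,\qquad |u_i|=r+2+i+\lfloor i/(r-1)\rfloor .
\]
Each $u_i$ is obtained from a prefix of the infinite word
$a^rb\,a^{r-1}b\,a^{r-1}b\cdots$ by changing its last letter from $a$ to $b$. The lengths
strictly increase. Hence no $u_i$ is a prefix of another, and
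$P(u_{i-1})\subseteq P(u_i)$. The criterion applies, and $W=0$.

Choose the largest $k$ for which $L\le n/2$, and put $M=n-L\ge|u_0|$. From
$|u_i|\ge i+1$ we get $k\le\sqrt n$, and so $|u_i|=i+O(n^{1/4})$ for $i\le k$. By the
maximality of $k$,
\[
0\le \frac n2-L<|u_k|=O(\sqrt n),\qquad
\frac n2<\sum_{i=0}^k|u_i|=\frac{k^2}{2}+O(n^{3/4}).
\]
Thus $k\ge\sqrt n-O(n^{1/4})$. Now \eqref{main} gives
\begin{align*}
\tau\ge ML+\sum_{i=0}^{k-1}i^2
&\ge\frac{n^2}{4}-\Bigl(\frac n2-L\Bigr)^2+\frac{(k-1)^3}{3}\\
&\ge\frac{n^2}{4}+\frac{n^{3/2}}{3}-O(n^{5/4}).
\end{align*}

$\delta)$ For (b), put $r=\lceil\log_mn\rceil$, $\ell=2r+1$, $g=\lfloor n/(8\ell)\rfloor$
and $k=g+1$. Note that $3\le\ell\le2\log_3n+3$. Fix distinct letters $a,b$, and consider
the words
\[
a^rb\,v\,e,\qquad v\in\Sigma^{r-1},\quad e\in\Sigma\setminus\{a\}.
\]
They have length $\ell$, and there are $(m-1)m^{r-1}\ge2n/3$ of them. Let
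$u_0,\dots,u_g$ be the first $k$ in lexicographic order. Then append letters $b$ to $u_g$
until $L=\lfloor n/2\rfloor$. This is possible for large $n$, since $k\ell\le n/8+\ell$.
The list satisfies the criterion of $\gamma)$.

For $1\le j\le r-1$, the prefix of length $\ell-j$ is constant on consecutive blocks of
$(m-1)m^{j-1}$ words, the first block starting at $u_0$. So this prefix changes at most
$g/((m-1)m^{j-1})$ times along the list. Shorter prefixes never change. Since $m\ge3$,
\[
W\le\frac{g}{m-1}\sum_{j\ge0}m^{-j}=\frac{gm}{(m-1)^2}\le\frac{3g}{4}.
\]
Put $M=n-L-W$. For large $n$ we have $M\ge\ell$, and $M+g\ge n-L+g/4$. By \eqref{main},
\begin{align*}
\tau&\ge(M+g)L-\ell\sum_{i=0}^{g-1}(g-i)
\ge(n-L)L+\frac{gL}{4}-\frac{\ell g(g+1)}{2}\\
&\ge\frac{n^2}{4}+\frac{n^2}{64\ell}-\frac{n^2}{128\ell}-O(n).
\end{align*}
The implied constant is absolute, so (b) follows.

$\epsilon)$ For (c), put $q=\lceil n^{1/t}\rceil$, and choose disjoint sets
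$\Sigma_1,\dots,\Sigma_t$ of $q$ letters each. There are $q^t\ge n$ words in
$\Sigma_1\Sigma_2\cdots\Sigma_t$. Take the first $k=\lfloor n/(2t-1)\rfloor$ of them in
lexicographic order. They have equal lengths, and letters of $\Sigma_1$ occur only in the
first position. So the list is non-overlapping.

Here $L=tk$. Counting changes of prefixes as in $\delta)$ gives
$W\le k\sum_{j\ge1}q^{-j}=O(n^{1-1/t})$. Put $M=n-tk-W$, which is at least $t$ for large
$n$. By \eqref{main},
\[
\tau\ge tk\Bigl(n-\frac{(2t-1)k}{2}-W-\frac12\Bigr)
\ge\frac{t}{4t-2}\,n^2-O(n^{2-1/t}).
\]
This proves (c). \qed
\end{proof}

\section{Conclusion}

The structure of the transition graph determines whether all classes can be brought to
the target. The time needed by a common schedule also depends on whether the classifiers
merge classes. For a fixed number of non-merging classifiers, it is
$O(n^{3/2}\sqrt{\log n})$. With merging, it can exceed $n^2/4$ by a term of order
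$n^{3/2}$ for two classifiers, and of order $n^2/\log n$ for three. Hence, for every
fixed $m\ge2$, the maximum reset threshold of $m$-letter automata with a sink is not of
the form $n^2/4+O(n)$.

We have not determined the leading constant of $R(n,m)$ for fixed $m$, which remains
between $1/4$ and $1/2$. We also do not know whether the exponent $3/2$ in Theorem 1 is
optimal.

\begin{thebibliography}{12}

\bibitem{AC}
Aho, A., Corasick, M.: Efficient string matching: an aid to bibliographic search.
Communications of the ACM \textbf{18}(6), 333--340 (1975)

\bibitem{Ana}
Ananichev, D.: A new lower bound for reset threshold of synchronizing automata with sink
state. arXiv:1701.07954 (2017)

\bibitem{AV}
Ananichev, D., Vorel, V.: A new lower bound for reset threshold of binary synchronizing
automata with sink. Journal of Automata, Languages and Combinatorics \textbf{24}(2--4),
153--164 (2019)

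\bibitem{AS}
Aslanyan, L., Sahakyan, H.: Transition graph properties of target class classification.
arXiv:2403.15167 (2024)

\bibitem{BG}
Bang-Jensen, J., Gutin, G. (eds.): Classes of Directed Graphs. Springer, Cham (2018)

\bibitem{Gil}
Gilbert, E.: Synchronization of binary messages. IRE Transactions on Information Theory
\textbf{6}(4), 470--477 (1960)

\bibitem{IMR}
Impagliazzo, R., Moore, C., Russell, A.: An entropic proof of Chang's inequality. SIAM
Journal on Discrete Mathematics \textbf{28}(1), 173--176 (2014)

\bibitem{Mar}
Martyugin, P.: A series of slowly synchronizing automata with a zero state over a small
alphabet. Information and Computation \textbf{206}(9--10), 1197--1203 (2008)

\bibitem{Pri}
Pribavkina, E.: Slowly synchronizing automata with zero and uncovering sets. Mathematical
Notes \textbf{90}(3), 411--417 (2011)

\bibitem{Rus}
Russo, L.: On the critical percolation probabilities. Zeitschrift f\"ur
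Wahrscheinlichkeitstheorie und verwandte Gebiete \textbf{56}, 229--237 (1981)

\bibitem{Rys}
Rystsov, I.: Reset words for commutative and solvable automata. Theoretical Computer
Science \textbf{172}, 273--279 (1997)

\bibitem{Vol}
Volkov, M.: List of results on the \v{C}ern\'y conjecture and reset thresholds for
synchronizing automata. arXiv:2508.15655 (2025)

\end{thebibliography}
\end{document}
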